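# Benign Overfitting with Exponentially Many Noise Predictors: A Sharp Threshold for Factor-Driven Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ma, Neuhierl and Shi study ridgeless regression with $n$ observations and $p\gg n$ predictors, of which $p_0\asymp n$ load on latent factors of strength $\psi$. They show that it forecasts as well as an oracle that observes the factors, provided $p/n=o(\psi)$. We show that data-driven scaling of the predictors turns this restriction on $p/n$ into a restriction on its logarithm. Suppose the idiosyncratic errors have four moments and variances at most $\nu$, and $\log p=o(n)$. Oracle accuracy is then attained whenever $2\nu p_0\log(p/n)/(n\psi)$ stays below one. The excess mean squared error is $O_P(1/\psi+n/p)$, which is optimal among linear interpolators. The constant is sharp: when the ratio stays above one, no forecast improves on the zero forecast in the worst case. The scales that reach the threshold require an exhaustive search and, for non-Gaussian errors, a sample split. A convex program on the full sample covers $\log(p/n)=o(\psi)$.

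## 1 Introduction

A forecaster who enlarges a panel of economic series usually adds irrelevant series faster than relevant ones. Liao, Ma, Neuhierl and Shi (2023), henceforth LMNS, show that this can help. In their model, $p_0\asymp n$ predictors share a few factors with the target, and the other $p-p_0$ are noise. The noise regularizes the minimum-norm least squares fit, which interpolates the sample and still attains the oracle mean squared error (MSE). Their main theorem requires $p/n=o(\psi)$, where $\psi$ is the factor strength, so weak factors leave little room for noise. This raises two questions. How many noise predictors can any forecast tolerate? Can a ridgeless regression that keeps all of them reach that limit?

The estimator has to change in some way: with Gaussian data and factors of equal strength, its MSE tends to that of the zero forecast when $p/(n\psi)\to\infty$ (Bunea, Strimas-Mackey and Wegkamp, 2022). We change only the units of the predictors. Each predictor receives a positive data-driven scale, and the ridgeless regression is run on all $p$ rescaled predictors. Both answers then depend on
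$$
R_n=\frac{2\nu p_0L}{n\psi},\qquad L=\log(p/n),
$$
where $\nu$ bounds the idiosyncratic variances.

There are four results. The first is an *impossibility theorem* for $R_n$ above one (Theorem 1). The second is a *risk bound for scaled ridgeless regression* (Theorem 2), which recovers the range and rate of LMNS when the scales are equal. The third shows that a *convex choice of scales* tolerates exponentially many noise predictors (Theorem 3). The fourth and main result is *benign overfitting up to the threshold*, at the optimal rate (Theorem 4).

| Result | Range of $p$ | Excess MSE |
|---|---|---|
| LMNS, Theorem 2 | $p/n=o(\psi)$ | $O_P\big((p/n)/\psi+n/p\big)$ |
| Theorem 3 | $L=o(\psi)$ | $o_P(1)$; $O_P(L/\psi+n/p)$ if factors and target have four moments |
| Theorem 4 | $\limsup R_n<1$ and $\log p=o(n)$ | $O_P(1/\psi+n/p)$ |
| Theorem 1, any forecast | $\liminf R_n>1$ | that of the zero forecast, in the worst case |

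For example, let $p_0=n$, $\nu=1$ and $\psi=n^{1/3}$. The theorem of LMNS allows $p=o(n^{4/3})$. Theorem 4 allows $p=n\exp(cn^{1/3})$ for every $c\in(0,1/2)$, and Theorem 1 rules out every $c>1/2$. The lower bound is proved for independent Gaussian data, while the upper bound allows heavy tails, cross-sectional correlation and serially dependent factors. None of these features moves the threshold. Section 3.4 compares the results with other work.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_k(\cdot)$ the $k$th largest singular value. We write $a\ll b$ for $a=o(b)$, and "w.p.a.1" for "with probability approaching one". The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the vector of ones.

## 2 Model and limits to forecasting

### 2.1 Factor model with noise predictors

For $t\in\{1,\dots,n\}\cup\{\mathrm{new}\}$, let
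$$
y_t=\rho'f_t+\epsilon_t,\qquad x_t=\Lambda f_t+u_t,
$$
where $f_t\in\mathbb R^K$ is latent and $\Lambda=(\lambda_1,\dots,\lambda_p)'$. The informative set $\mathcal I=\{i:\lambda_i\neq0\}$ has $p_0$ elements. As in LMNS, $\mathcal I$ is unknown in Scenario I. In Scenario II it is known, and the forecaster generates the noise.

In matrix form, $y=F\rho+\epsilon$ and $X=F\Lambda'+U$. We obtain $X_S$ and $U_S$ by setting the columns outside $S$ to zero, and $\Lambda_S$ by doing the same to rows.

**Assumption 1.**

(i) $K$ is fixed, $p_0\asymp n$, $p/n\to\infty$ and $\|\rho\|=O(1)$.

(ii) $\psi:=\sigma_K(\Lambda'\Lambda)\to\infty$ and $\|\Lambda\|^2=O(p_0)$.

(iii) The eigenvalues of $\Sigma_u=\mathbb Eu_tu_t'$ lie in a fixed interval $[c_u,C_u]\subset(0,\infty)$. Its diagonal entries are at most a constant $\nu$.

**Assumption 2.**

(i) $u_t=\Sigma_u^{1/2}w_t$. The entries $w_{it}$ are independent of each other and of all factors and target errors. They follow a fixed law with mean zero, variance one and finite fourth moment, except that some coordinates $i$ may be standard normal instead.

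(ii) Given $(F,f_{\rm new})$, the errors $\epsilon_1,\dots,\epsilon_n,\epsilon_{\rm new}$ are independent, with mean zero and variance $\sigma_\epsilon^2>0$.

(iii) $f_{\rm new}$ has the law of $f_t$, and $\|\mathbb E[f_{\rm new}f_{\rm new}'\mid F]\|\le C_f$.

(iv) $(f_t,\epsilon_t)$ is a fixed stationary ergodic process, normalized so that $\mathbb Ef_tf_t'=I_K$.

These are the conditions of LMNS with small changes. We do not need equal factor strengths or distinct eigenvalues. We add $\sigma_\epsilon^2>0$ and ergodicity, which supplies the invertibility of $F'F/n$ that their proofs also use. The exception in (i) accommodates generated noise.

A forecast is any measurable function $\widehat y_{\rm new}$ of $(X,y,x_{\rm new})$. Its excess MSE is
$$
\mathcal E=\mathbb E[(y_{\rm new}-\widehat y_{\rm new})^2\mid X,y]-\sigma_\epsilon^2 .
$$
Our rates concern $\mathcal E$. LMNS condition on $X$ alone, so we also prove oracle accuracy in their form:
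$$
\mathbb E[(y_{\rm new}-\widehat y_{\rm new})^2\mid X]\xrightarrow{P}\sigma_\epsilon^2. \tag{2.1}
$$

### 2.2 Forecasts beyond the threshold

In the *Gaussian submodel*, $K=1$ and $\rho\ne0$ is fixed. The variables $f_t\sim N(0,1)$, $\epsilon_t\sim N(0,\sigma_\epsilon^2)$ and $u_t\sim N(0,\nu I_p)$ are all independent. Every nonzero loading equals $\sqrt{\psi/p_0}$, so only $\mathcal I$ is unknown. The zero forecast has $\mathcal E=\rho^2$.

**Theorem 1.** *Consider the Gaussian submodel under Assumption 1, and suppose $\liminf R_n>1$. For every sequence of forecasts there is a sequence of informative sets along which*
$$
\mathcal E\ge\rho^2-o_P(1).
$$

Below the threshold, two elementary bounds limit the rate. The second is a factor-model version of a bound of Muthukumar et al. (2020).

**Proposition 1.** *(i) In the Gaussian submodel, every forecast has $\mathcal E\ge\rho^2\nu/(\nu+\psi)$.*

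*(ii) Under Assumptions 1 and 2, let $b=b(X,y)$ satisfy $x_t'b=y_t$ on a nonrandom block of $\asymp n$ consecutive observations. Then the forecast $x_{\rm new}'b$ has $\mathcal E\ge cn/p$ w.p.a.1, for some $c>0$.*

## 3 Scaled noise regularization

### 3.1 Scaling as a shrinkage mechanism

With equal scales, the noise adds roughly $\operatorname{tr}(\Sigma_u)I_n$ to $XX'$. This acts as a ridge penalty of order $p$, against a factor signal of order $n\psi$. If each predictor has squared scale $m/p$, the penalty is of order $m$ however large $p$ is. The signal can then be restored by giving extra weight to a limited set of predictors.

**Algorithm 1 (scaled ridgeless forecast).** The inputs are a number $m>0$ and a nonempty compact convex set $\mathcal A\subset[0,1]^p$, which may depend on $X$.

*Step 1 (scaling).* Write $D=\operatorname{Diag}(d)$. Let $\widehat d$ minimize $J(d)=y'(XDX')^{-1}y$ over
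$$
\mathcal D=\Big\{(1-\theta)\frac mp\mathbf 1+\theta a:\ 0\le\theta\le\tfrac12,\ a\in\mathcal A\Big\}.
$$

*Step 2 (forecasting).* Set $\widehat\beta=\widehat DX'(X\widehat DX')^{-1}y$ and $\widehat y_{\rm new}=x_{\rm new}'\widehat\beta$.

Step 2 is the ridgeless regression on $X\widehat D^{1/2}$. Every scale is positive and $X\widehat\beta=y$. Step 1 is a convex program, which selects the scales that give this regression the smallest coefficient norm. If $XX'$ is singular, an event of vanishing probability, we set $\widehat\beta=0$.

Define the seminorm $h(z)=\max_{a\in\mathcal A}(\sum_ia_iz_i^2)^{1/2}$. We impose two conditions on the inputs.

**(C1)** There are a set $S$ and a number $s\in(0,1]$, possibly random, with $s\mathbf 1_S\in\mathcal A$ and $1/s=O_P(1)$. The matrix $B=\Lambda_S(\Lambda_S'\Lambda_S)^{-1}$ satisfies
$$
\|B\|^2=O_P(1/\psi),\qquad \|UB\|^2=O_P(n/\psi).
$$

**(C2)** For a nonrandom $\eta\to0$, there are functions $\widetilde F,\widetilde\epsilon$ of $(F,\epsilon)$ with $\|\widetilde F-F\|+\|\widetilde\epsilon-\epsilon\|=O_P(\eta\sqrt n)$. Each column $v$ of $\widetilde F$ has $h(U'v)^2=O_P(mn)$, and
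$$
h(U'\widetilde\epsilon)^2\le c_u\sigma_\epsilon^2mn/4\quad\text{w.p.a.1}.
$$

Condition (C1) says that some admissible weighting retains the factors. Condition (C2) says that no admissible weighting fits the target errors more cheaply than equal weights do. The approximations in (C2) allow truncation of heavy tails.

**Theorem 2.** *Suppose Assumptions 1 and 2, (C1) and (C2) hold, and $n\le m=o(n\psi)$. Then Algorithm 1 satisfies (2.1), and*
$$
\mathcal E=O_P\Big(\frac{m}{n\psi}+\frac np+\eta^2\Big).
$$
*The same holds if the algorithm is run on the last $\asymp n$ observations, with (C1) and (C2) imposed on that block and $\mathcal A$ depending on all of $X$.*

**Remark 1.** For $\mathcal A=\{\mathbf 1\}$ all scales are equal, so Algorithm 1 is the forecast of LMNS. Conditions (C1) and (C2) hold with $S=\{1,\dots,p\}$, $\eta=0$ and $m=5C_up/c_u$, by (A.3) and Lemma 1(ii) below. Theorem 2 then gives their range $p=o(n\psi)$ and their rate $p/(n\psi)+n/p$. The improvements come from sets $\mathcal A$ that permit a much smaller $m$.

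### 3.2 Scenario I: the informative set is unknown

The first choice of $\mathcal A$ is a budget in which predictors with large sample moments cost more. For $q\in\{2,4\}$, let
$$
\kappa_i=1+\Big(\frac1n\sum_{t=1}^n|x_{it}|^q\Big)^{2/q},\qquad
\mathcal A_q=\Big\{a\in[0,1]^p:\sum_{i=1}^p\kappa_ia_i\le n\Big\}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $L=o(\psi)$.*

*(i) With $\mathcal A=\mathcal A_2$ and any $m$ such that $nL\ll m\ll n\psi$, Algorithm 1 satisfies (2.1) and $\mathcal E=o_P(1)$.*

*(ii) Suppose also that $\mathbb E\|f_t\|^4+\mathbb E\epsilon_t^4<\infty$. With $\mathcal A=\mathcal A_4$ and $m=CnL$ for a sufficiently large constant $C$, Algorithm 1 satisfies (2.1) and*
$$
\mathcal E=O_P\Big(\frac{\log(p/n)}{\psi}+\frac np\Big).
$$

In part (ii), the required size of $C$ depends only on $c_u$, $C_u$ and the kurtosis of $\epsilon_t$. The forecast does not use $K$, $p_0$ or $\psi$.

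To reach the threshold itself, we search over possible paths of the factors. Each path proposes a set of predictors, and fresh data decide among the proposals. There are only $e^{O(n)}$ discretized paths, whereas the number of sets of $p_0$ predictors is exponential in $nL$. This reduction is what makes heavy-tailed errors tractable.

**Algorithm 2 (search over factor paths).** Fix an integer $H\ge3$ and a constant $C$. Split the sample into three consecutive blocks, of sizes $n_1=n-2\lfloor n/H\rfloor$ and $n_2=n_3=\lfloor n/H\rfloor$. Put $\phi(x)=\max(-1,\min(x,1))$ and $\omega=\sqrt{2L/(\nu n)}$.

*Step 1 (proposals).* Let $\mathcal V$ be the set of $v\in\{j/H:j\in\mathbb Z,\ |j|\le H^2\}^{n_1}$ with $\|v\|^2\le n$. For $v\in\mathcal V$, let
$$
T_i(v)=\sum_{t\le n_1}\phi(\omega v_tx_{it}),\qquad S(v)=\{i:T_i(v)>(2+1/H)L\}.
$$
Let $\mathcal S$ consist of those unions of at most $(3H)^H$ sets $S(v)$ that have at most $Hn$ elements.

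*Step 2 (validation).* Let $Q(b)$ be the $\lceil 2n_2/H\rceil$th largest value of $|x_t'b|$ in the second block. Define
$$
Q_k(S)=\sup_V\ \inf_{b\in V,\ \|b\|=1}Q(b),
$$
where $V$ ranges over $k$-dimensional spaces of vectors supported on $S$. Set $Q_k(S)=0$ if $|S|<k$. Let $\widehat S_k$ maximize $Q_k$ over $\mathcal S$, and put $\widehat S=\bigcup_{k\le H}\widehat S_k$.

*Step 3 (forecasting).* Run Algorithm 1 on the third block, using all $p$ predictors, $\mathcal A=\{\mathbf 1_{\widehat S}\}$ and $m=Cn$.

The first two steps do not use the target, so the final regression interpolates every outcome that the algorithm sees.

For Gaussian errors the split is unnecessary. Let $\Phi(S)=\sum_{k\le H}\sigma_k(X_S)^2$, and take
$$
\widehat S\in\arg\max_S\ \big\{\Phi(S)-2(1+2/H)\nu L|S|\big\}. \tag{3.1}
$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\limsup R_n<1$. Consider either of the following cases.*

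*(i) $\log p=o(n)$, and the forecast is given by Algorithm 2.*

*(ii) The $w_{it}$ are Gaussian and $\|\Sigma_u\|\le\nu$. The forecast is given by Algorithm 1 on the full sample, with $\widehat S$ from (3.1), $\mathcal A=\{\mathbf 1_{\widehat S}\}$ and $m=Cn$.*

*For every sufficiently large fixed $H$, and every $C$ sufficiently large given $H$, the forecast satisfies (2.1) and*
$$
\mathcal E=O_P\Big(\frac1\psi+\frac np\Big).
$$

For weak factors, meaning $\psi=o(p_0)$, the condition $\log p=o(n)$ follows from $\limsup R_n<1$. The required $H$ depends on $K$, the law of $f_t$, $\limsup p_0/n$ and $\limsup R_n$.

Theorems 1 and 4 together describe an abrupt transition. Below the threshold, an interpolating regression attains the rate that Proposition 1 shows to be best possible even when $\mathcal I$ is known. Above it, the predictors have no forecasting value in the worst case.

### 3.3 Scenario II: the noise is generated

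When $\mathcal I$ is known, the search can be skipped.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 1 with $\mathcal A=\{\mathbf 1_{\mathcal I}\}$ and $m=Cn$, for $C$ sufficiently large, satisfies (2.1) and $\mathcal E=O_P(1/\psi+n/p)$.*

No upper bound on $p$ and no averaging over noise draws is needed. By comparison, the bound in Theorem 3 of LMNS is of order $\psi^{-2/3}$ at the best choice of $p$.

### 3.4 Relation with the literature

The closest results are those of LMNS and of Bunea et al. (2022). The latter obtain the same bias bound $p/(n\psi)$ for independent sub-Gaussian data. The spiked-model bounds of Tsigler and Bartlett (2023), applied to the Gaussian submodel, square this term and reach $p=o(n\psi^2)$ with a negative ridge penalty. Carriero, Huber and Pettenuzzo (2026) examine the conditions of Bartlett et al. (2020) in macroeconomic factor models. In the present model, all these ranges of $p$ are polynomial in $n$. That random predictors act as a ridge penalty was observed by Kobak, Lomond and Sanchez (2020).

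Logarithmic dependence on $p$ is familiar for methods that select variables under light tails. Examples are the Lasso (Greenshtein and Ritov, 2004) and sparse principal components (Cai, Ma and Wu, 2013), where the order $p_0\log(p/p_0)/(n\psi)$ already appears. In forecasting, Huang et al. (2022) rescale predictors before extracting factors, and Chao and Swanson (2022) screen them with self-normalized statistics. Giglio, Xiu and Zhang (2023) and Hounyo and Li (2026) require a subset of predictors on which the factors are pervasive, whereas here every loading may tend to zero.

Sharp thresholds for detecting or recovering a sparse signal in Gaussian noise were found by Banks et al. (2018), Barbier, Macris and Rush (2020), and Niles-Weed and Zadik (2020). Theorem 1 is a forecasting analogue of their lower bounds. To our knowledge, it has not been shown before that the Gaussian constant can be attained for forecasting with four moments and correlated errors, or by an interpolating regression.

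Algorithm 1 is a form of kernel learning (Micchelli and Pontil, 2005), and $\mathcal A_q$ is a weighted version of the constraint defining the $k$-support and box norms (McDonald, Pontil and Stamos, 2016). Its tuning resembles that of the square-root Lasso (Belloni, Chernozhukov and Wang, 2011). Muthukumar et al. (2020) combine a sparse fit with a dense interpolating correction. Interpolation in non-Euclidean norms is studied by Koehler et al. (2021) for Gaussian designs, by Barzilai and Shamir (2026) for sub-Gaussian designs, and by Adamczak et al. (2026), whose moment requirement grows as the norm approaches $\ell_1$. The clipped statistic in Algorithm 2 follows an idea of Catoni (2012), and Lemma 3 uses the Gaussian smoothing device of Catoni and Giulini (2017).

## 4 Conclusion

The condition $p/n=o(\psi)$ comes from giving all predictors the same scale. With data-driven scales, a ridgeless regression that retains every predictor attains oracle accuracy until $\log(p/n)$ reaches $n\psi/(2\nu p_0)$. No method goes further in the worst case.

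The forecasts that reach this threshold use exhaustive search, and the convex forecast is shown to work only for $\log(p/n)=o(\psi)$. We do not know whether a polynomial-time method reaches the threshold. The critical case $R_n\to1$ and the practical choice of the tuning constants are not treated here.

## Appendix A. Proofs

Ties are broken by a fixed measurable rule. Inverses are used on events whose probability tends to one.

### A.1 Proof of Theorem 1

Dividing the predictors by $\sqrt\nu$, we may assume $\nu=1$. Put $\ell^2=\psi/p_0=O(1)$ and $N=\lfloor p/p_0\rfloor$. Form $p_0$ disjoint groups of $N$ predictors. As a prior, choose one informative predictor uniformly and independently in each group.

Since $\log N=L+O(1)$ and $\liminf R_n>1$, we have $\psi=O(\log N)$. Also, for some fixed $\gamma\in(0,1/2)$, w.p.a.1,
$$
\mu^2:=\ell^2\|F\|^2\le2(1-2\gamma)\log N. \tag{A.1}
$$

**Step 1: the posterior is diffuse.** Let $\pi$ be the posterior of $\Lambda$ given $(X,y,F)$. The groups are independent under $\pi$. Predictor $j$ of group $k$, with data column $X_{kj}$, has posterior probability
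$$
\pi_{kj}=\frac{Z_{kj}}{\sum_{j'}Z_{kj'}},\qquad Z_{kj}=\exp(\ell F'X_{kj}-\mu^2/2).
$$
Given $F$, the marginal density of group $k$ relative to pure noise is $N^{-1}\sum_jZ_{kj}$. Write $\mathbb E_0$ for expectation under pure noise, and let $q_k=\sum_j\pi_{kj}^2\le\max_j\pi_{kj}$. On the event (A.1),
$$
\mathbb E[q_k\mid F]\le\frac1N\mathbb E_0\max_jZ_{kj}
\le\frac1N\big(N\,\mathbb E_0Z_{k1}^{1+\gamma}\big)^{1/(1+\gamma)}
=N^{-\gamma/(1+\gamma)}e^{\gamma\mu^2/2}\le N^{-\gamma^2}.
$$
Hence $\ell^2\sum_kq_k=O_P(\psi N^{-\gamma^2})=o_P(1)$. For fixed $M$ and independent draws $\Lambda,\widetilde\Lambda$ from $\pi$, it follows that
$$
\chi:=\mathbb E_\pi\big[e^{M^2\Lambda'\widetilde\Lambda}-1\big]
=\prod_k\big\{1+q_k(e^{M^2\ell^2}-1)\big\}-1=o_P(1).
$$

**Step 2: the new predictors are uninformative.** Fix $\varepsilon>0$. Choose $M$ so that $\rho^2\mathbb E[f^2;|f|>M]\le\varepsilon/2$ for $f\sim N(0,1)$. With the training data held fixed, let $\mathcal E(\Lambda)$ be the excess MSE when the loading vector is $\Lambda$. Put $G=\{\Lambda:\mathcal E(\Lambda)<\rho^2-\varepsilon\}$, and suppose $\pi(G)>0$.

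Let $P_f$ be the law of $\Lambda f+u_{\rm new}$ when $\Lambda\sim\pi(\cdot\mid G)$. Because $\Lambda'\widetilde\Lambda\ge0$, for $|f|\le M$ we have
$$
\int\Big(\frac{dP_f}{dP_0}-1\Big)^2dP_0
=\mathbb E_\pi\big[e^{f^2\Lambda'\widetilde\Lambda}-1\mid\Lambda,\widetilde\Lambda\in G\big]\le\frac{\chi}{\pi(G)^2}.
$$
So $P_f$ and $P_0$ are within $\sqrt\chi/\pi(G)$ in total variation.

On $\{|f|\le M\}$, clipping the forecast at $\pm|\rho|M$ does not increase the loss $(\rho f-\widehat y_{\rm new})^2$, and bounds it by $4\rho^2M^2$. If $P_f$ is replaced by $P_0$, the forecast is independent of $f$. By symmetry, its expected loss on $\{|f|\le M\}$ is then at least $\rho^2\mathbb E[f^2;|f|\le M]$. Therefore
$$
\rho^2-\varepsilon\ge\mathbb E_\pi[\mathcal E(\Lambda)\mid G]\ge\rho^2-\frac\varepsilon2-\frac{4\rho^2M^2\sqrt\chi}{\pi(G)}.
$$
This gives $\pi(G)\le8\rho^2M^2\sqrt\chi/\varepsilon=o_P(1)$.

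Under the prior, $P(\mathcal E<\rho^2-\varepsilon)=\mathbb E\pi(G)\to0$ for every $\varepsilon$, so $\mathbb E(\rho^2-\mathcal E)_+\to0$. For each $n$, choose an informative set for which this expectation is at most its prior average. ∎

### A.2 Auxiliary lemmas

Assumptions 1 and 2 hold from now on. For any $b=b(X,y)$, Assumption 2(i)–(ii) shows that the forecast $x_{\rm new}'b$ has
$$
\mathcal E=\mathbb E\big[\{f_{\rm new}'(\rho-\Lambda'b)\}^2\mid X,y\big]+b'\Sigma_ub. \tag{A.2}
$$
For any $p\times K$ matrix $B$ independent of $U$,
$$
\mathbb E[\|UB\|_F^2\mid B]\le nKC_u\|B\|^2. \tag{A.3}
$$
Ergodicity gives $F'F/n\xrightarrow{P}I_K$ and $\|\epsilon\|^2/n\xrightarrow{P}\sigma_\epsilon^2$. Assumption 2(ii) gives $\|F'\epsilon\|=O_P(\sqrt n)$. By stationarity, these facts and the lemmas below also apply to any nonrandom block of $\asymp n$ consecutive observations. The lemmas are proved in the Supplemental Appendix.

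**Lemma 1.** *Let $\tau=\operatorname{tr}(\Sigma_u)/p$ and $\Delta=UU'/p-\tau I_n$.*

*(i) $\|(XX')^{-1}\|=O_P(1/p)$.*

*(ii) If $g$ is independent of $U$, then $\|\Delta g\|=O_P(\sqrt{n/p})\|g\|$. In particular, $\|U'g\|^2=\{1+O_P(\sqrt{n/p})\}\tau p\|g\|^2$.*

*(iii) $\epsilon'(XX')^{-1}\epsilon\le\{1+O_P(\sqrt{n/p})\}\|\epsilon\|^2/(\tau p)$.*

**Lemma 2.** *Let $\mathcal A=\mathcal A_q$ and let $g$ be independent of $U$. Put $\Gamma=\max_tg_t^2$ if $q=2$, and $\Gamma=(n^{-1}\sum_tg_t^4)^{1/2}$ if $q=4$. Then $h(U'g)^2\le C_0\Gamma n^2L$ w.p.a.1, where $C_0=5(1+16C_u)$.*

**Lemma 3.** *Let $\mathcal S$ be a nonrandom family of at most $e^{C_1n}$ sets, each of size at most $C_1n$. For every $\varepsilon>0$ there is $C_2=C_2(C_1,C_u,\varepsilon)$ such that, with probability at least $1-e^{-n}$,*
$$
\#\{t\le n:|u_t'b|>C_2\}\le\varepsilon n
$$
*for all unit vectors $b$ supported on a member of $\mathcal S$.*

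**Lemma 4.** *Suppose $(S,F,\epsilon)$ is independent of $U$, $|S|\le C_1n$, and $\sigma_K(\Lambda_S)^{-2}=O_P(1/\psi)$. Then $\mathcal A=\{\mathbf 1_S\}$ satisfies (C1) and (C2) with $\eta=0$ and $m=Cn$, for any $C\ge5C_1C_u/c_u$.*

### A.3 Proof of Proposition 1

**Part (i).** For given $\Lambda$, the new observation is independent of the sample, and $\operatorname{Var}(f_{\rm new}\mid x_{\rm new})=\nu/(\nu+\psi)$.

**Part (ii).** Work on the block, and let $g$ be the residual from projecting $\epsilon$ on $F$. Then $\|g\|^2=g'y=g'Ub\le\|U'g\|\|b\|$. By Lemma 1(ii),
$$
\|b\|^2\ge\{1-o_P(1)\}\|g\|^2/(\tau p).
$$
Since $\|g\|^2=\|\epsilon\|^2-O_P(1)$, the claim follows from (A.2). ∎

### A.4 Proof of Theorem 2

Put $\delta=m/p$ and $r^2=m/(n\psi)+n/p+\eta^2$. Then $r\to0$, $\psi^{-1/2}\le r$ and $n^{-1/2}=O(r)$. Write
$$
\widehat d=(1-\widehat\theta)\delta\mathbf 1+\widehat\theta\,\widehat a,\qquad \widehat A=\operatorname{Diag}(\widehat a),\qquad
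\alpha=(X\widehat DX')^{-1}y,\qquad z=X'\alpha .
$$
Thus $\widehat\beta=\widehat Dz$ and $\widehat J:=J(\widehat d)=z'\widehat Dz$. The main task is to show that $\widehat\theta=O_P(r)$.

**Step 1: the first-order condition.** By Lemma 1(i), $\widehat J\le J(\delta\mathbf 1)=O_P(n/m)$. The gradient of $J$ at $\widehat d$ has entries $-z_i^2$, and $\mathcal D$ is convex. Hence $z'Dz\le\widehat J$ for all $d\in\mathcal D$. Taking $\theta=0$ and $\theta=1/2$, and using Lemma 1(i) again, gives
$$
\delta\|z\|^2\le\widehat J,\qquad h(z)^2\le2\widehat J,\qquad m\|\alpha\|=O_P(\sqrt n). \tag{A.4}
$$
The matrix $B$ in (C1) satisfies $XB=F+UB$, so $F'\alpha=B'z-(UB)'\alpha$. Its rows vanish outside $S$, so $\|B'z\|\le\|B\|s^{-1/2}h(z)$. It follows that
$$
m\|F'\alpha\|=O_P\big(\sqrt{mn/\psi}+n/\sqrt\psi\big)=O_P(rn). \tag{A.5}
$$

**Step 2: an upper bound on $\widehat J$.** Let $c=X'(XX')^{-1}(\epsilon-UB\rho)$. Then $X(B\rho+c)=y$. By Lemma 1 and (C1),
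$$
\|c\|^2\le\{1+O_P(r)\}\|\epsilon\|^2/(\tau p).
$$
For large $n$, the vector $d=(1-r)\delta\mathbf 1+rs\mathbf 1_S$ lies in $\mathcal D$. We use the formula $J(d)=\min\{b'D^{-1}b:Xb=y\}$ and, coordinatewise, the inequality $(b_1+b_2)^2/(d_1+d_2)\le b_1^2/d_1+b_2^2/d_2$. They give
$$
\widehat J\le\frac{\|B\rho\|^2}{rs}+\frac{\|c\|^2}{(1-r)\delta}
\le\{1+O_P(r)\}\frac{\|\epsilon\|^2}{\tau m}, \tag{A.6}
$$
where the last step uses $1/(r\psi)\le rn/m$.

**Step 3: the extra weight is small.** By (C2), $F'\widetilde F/n\xrightarrow{P}I_K$ and $F'\widetilde\epsilon=O_P(rn)$. Hence $\zeta=(F'\widetilde F)^{-1}F'\widetilde\epsilon=O_P(r)$. The vector $g=\widetilde\epsilon-\widetilde F\zeta$ is independent of $U$, and satisfies $F'g=0$ and $\|g-\epsilon\|=O_P(r\sqrt n)$. Therefore $X'g=U'g$ and $g'y=\{1+O_P(r)\}\|\epsilon\|^2$.

Lemma 1(ii) gives $\delta\|U'g\|^2=\{1+O_P(r)\}\tau m\|\epsilon\|^2$. Also $h(U'g)\le h(U'\widetilde\epsilon)+o_P(\sqrt{mn})$, so $h(U'g)^2\le\tau m\|\epsilon\|^2/2$ w.p.a.1. Consequently,
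$$
g'X\widehat DX'g\le\tau m\|\epsilon\|^2\{1-\widehat\theta/2+O_P(r)\}.
$$
By Cauchy–Schwarz, $(g'y)^2\le\widehat J\cdot g'X\widehat DX'g$. With (A.6), this becomes
$$
1+O_P(r)\le\{1+O_P(r)\}\{1-\widehat\theta/2+O_P(r)\}.
$$
Thus $\widehat\theta=O_P(r)$.

**Step 4: the rate.** Since $\widehat a_i^2\le\widehat a_i$, (A.4) gives
$$
\|\widehat\beta\|\le\delta\|z\|+\widehat\theta h(z)=O_P\big(\sqrt{n/p}+r\sqrt{n/m}\big)=O_P(r).
$$
For a column $v$ of $\widetilde F$, substitute $z=U'\alpha+\Lambda F'\alpha$ to obtain
$$
v'U\widehat\beta=(1-\widehat\theta)\big\{\tau m\,v'\alpha+m(\Delta v)'\alpha+\delta\,v'U\Lambda F'\alpha\big\}+\widehat\theta\,v'U\widehat Az .
$$
Each of the four terms is $O_P(rn)$:

- For the first, use $|v'\alpha|\le\|F'\alpha\|+\|\widetilde F-F\|\|\alpha\|$, (A.4) and (A.5).
- For the second, use Lemma 1(ii) and (A.4).
- For the third, use (A.5) and $\mathbb E[\|v'U\Lambda\|^2\mid v]\le KC_u\|v\|^2\|\Lambda\|^2=O_P(n^2)$.
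- For the fourth, use Step 3 and $|v'U\widehat Az|\le h(U'v)h(z)=O_P(n)$.

Interpolation gives $F(\rho-\Lambda'\widehat\beta)=U\widehat\beta-\epsilon$. Multiplying by $\widetilde F'/n$ and using $\widetilde F'\epsilon=O_P(rn)$ yields $\|\rho-\Lambda'\widehat\beta\|=O_P(r)$. Since $\mathbb E[\|f_{\rm new}\|^2\mid X,y]=O_P(1)$, (A.2) gives $\mathcal E=O_P(r^2)$.

**Step 5: conditioning on $X$ alone.** Let $P_d=DX'(XDX')^{-1}$. Because $D\succeq(\delta/2)I_p$, uniformly over $d\in\mathcal D$,
$$
\|D^{-1/2}P_d\|^2=\|(XDX')^{-1}\|=O_P(1/m).
$$
Hence $\|P_d\|^2\le(\delta+1)O_P(1/m)=O_P(1/n)$. For each column $v$ of $\widetilde F$,
$$
\|v'UP_d\|^2\le\{\delta\|U'v\|^2+h(U'v)^2\}\,O_P(1/m)=O_P(n).
$$
Since $\Lambda'P_d=(\widetilde F'F)^{-1}\widetilde F'(I_n-UP_d)$, the $X$-measurable variable $Z=n\sup_d(\|P_d\|^2+\|\Lambda'P_d\|^2)$ is $O_P(1)$.

Let $V=\|f_{\rm new}\|^2\|\rho-\Lambda'\widehat\beta\|^2+C_u\|\widehat\beta\|^2$. By Step 4, $V=o_P(1)$. Moreover, $V$ is at most a constant times $(1+Z)Y$, where
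$$
Y=(1+\|f_{\rm new}\|^2)(1+\|F\|_F^2/n+\|\epsilon\|^2/n).
$$
We claim that $Y$ is uniformly integrable. The two sample averages converge in $L^1$, and Assumption 2(iii) gives $\|f_{\rm new}\|^2(\|F\|_F^2/n-K)\to0$ in $L^1$. The variable $\|f_{\rm new}\|^2(\|\epsilon\|^2/n-\sigma_\epsilon^2)$ has mean zero. Its negative part is $o_P(1)$ and at most $\sigma_\epsilon^2\|f_{\rm new}\|^2$, so it also tends to zero in $L^1$. This proves the claim.

Thus $\mathbb E[V;Z\le M]\to0$ for every $M$. Hence $\mathbb E[V\mid X]=o_P(1)$, which gives (2.1).

For a regression on a final block, the same five steps apply to the matrices of that block. Identity (A.2) is unchanged, and $Z$ remains a function of the full predictor matrix. ∎

### A.5 Proof of Theorem 3

In both parts $\mathbb E\|f_t\|^q<\infty$. By the Minkowski and Jensen inequalities,
$$
\mathbb E\sum_{i\in\mathcal I}\kappa_i=O(p_0+\|\Lambda\|_F^2)=O(n).
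$$
Together with (A.3), this gives (C1) with $S=\mathcal I$ and $s=\min(1,n/\sum_{i\in\mathcal I}\kappa_i)$.

**Part (i).** Let $M_n=(m/(nL))^{1/4}\to\infty$. Put $\widetilde f_t=f_t1\{\|f_t\|\le M_n\}$ and $\widetilde\epsilon_t=\epsilon_t1\{|\epsilon_t|\le M_n\}$. Take
$$
\eta^2=\mathbb E\|f_t-\widetilde f_t\|^2+\mathbb E(\epsilon_t-\widetilde\epsilon_t)^2\to0.
$$
For $g=\widetilde\epsilon$ or a column of $\widetilde F$, Lemma 2 gives $h(U'g)^2\le C_0M_n^2n^2L=o(mn)$ w.p.a.1. So (C2) holds and Theorem 2 applies.

**Part (ii).** Take $\widetilde F=F$, $\widetilde\epsilon=\epsilon$ and $\eta=0$. The sample fourth moments converge by ergodicity. Lemma 2 gives (C2) once $C\ge8C_0(\mathbb E\epsilon_t^4)^{1/2}/(c_u\sigma_\epsilon^2)$, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 4 and Corollary 1

Corollary 1 follows from Lemma 4 with $S=\mathcal I$ and Theorem 2.

**Part (i) of Theorem 4.** Here $\omega\to0$, so $n\omega^3=o(L)$. Fix $\gamma>0$ such that $(1+\gamma)^2R_n\le1-\gamma$ for large $n$. Define
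$$
\ell=(1+\gamma)\nu\omega,\qquad \mathcal I_1=\{i:\|\lambda_i\|\ge\ell\},\qquad \Psi=\Lambda_{\mathcal I_1}'\Lambda_{\mathcal I_1}.
$$
The loadings outside $\mathcal I_1$ have total squared norm at most $p_0\ell^2=(1+\gamma)^2R_n\psi$. Hence $\Psi\succeq\gamma\psi I_K$.

*Step 1: some proposal retains the factors.* Take $H\ge K$ and $H>\limsup p_0/n$. Let $\mathcal Z$ be a $1/H$-net of the unit sphere of $\mathbb R^K$, with $|\mathcal Z|\le(1+2H)^K\le(3H)^H$.

For a unit vector $z$, define $v_t(z)$ as follows. Its sign is that of $z'f_t$. Its absolute value is the largest element of $\{0,1/H,\dots,H\}$ not exceeding $(|z'f_t|-\|f_t\|/H)_+$. Then $|v_t(z)|\le|z'f_t|$, and
$$
v_t(z)\,\lambda'f_t\ge\|\lambda\|\,v_t(z)^2\qquad\text{whenever }\big\|\lambda/\|\lambda\|-z\big\|\le1/H. \tag{A.7}
$$
When $\|f_t\|\le H$, we have $|v_t(z)-z'f_t|\le(1+\|f_t\|)/H$. Dominated convergence therefore gives $\inf_z\mathbb Ev_t(z)^2\to1$ as $H\to\infty$. Also $\|v(z)\|^2/n\xrightarrow{P}(1-2/H)\mathbb Ev_t(z)^2<1$. For $H$ large enough, w.p.a.1, every $z\in\mathcal Z$ thus satisfies
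$$
v(z)\in\mathcal V,\qquad 2(1+\gamma)\|v(z)\|^2/n\ge2+1/H+\gamma. \tag{A.8}
$$
Condition on an $F$ for which (A.8) holds, and put $S^*=\bigcup_{z\in\mathcal Z}S(v(z))$. We use the elementary bounds
$$
e^{\phi(x)}\le1+x+x^2/2+|x|^3,\qquad|\phi(x)-x|\le|x|^3.
$$

First let $i\notin\mathcal I$ and $v=v(z)$. Independence over time gives, uniformly in $i$,
$$
\mathbb Ee^{T_i(v)}\le\exp\{\nu\omega^2\|v\|^2/2+O(n\omega^3)\}\le e^{L+o(L)}.
$$
So $P(i\in S(v))\le e^{-(1+1/H)L+o(L)}=o(n/p)$. By Markov's inequality $|S^*|\le p_0+o_P(n)$, and hence $S^*\in\mathcal S$ w.p.a.1.

Next let $i\in\mathcal I_1$. Choose $z\in\mathcal Z$ within $1/H$ of $\lambda_i/\|\lambda_i\|$, and let $v=v(z)$. By (A.7) and the monotonicity of $\phi$,
$$
T_i(v)\ge\sum_{t\le n_1}\phi\big(\omega\ell v_t^2+\omega v_tu_{it}\big).
$$
Since $\omega\ell=2(1+\gamma)L/n$, the right side has mean at least
$$
\omega\ell\|v\|^2-O(n\omega^3)\ge(2+1/H+\gamma-o(1))L.
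$$
Its variance is at most $\nu\omega^2n=2L$, because $\phi$ is 1-Lipschitz. Chebyshev's inequality gives $P(i\notin S^*)=O(1/L)$, uniformly in $i\in\mathcal I_1$.

Since $\sum_{i\in\mathcal I_1}\lambda_i'\Psi^{-1}\lambda_i=K$, the same sum over $\mathcal I_1\setminus S^*$ is $O_P(1/L)$. Therefore, w.p.a.1,
$$
\Lambda_{S^*}'\Lambda_{S^*}\succeq\Psi/2\succeq(\gamma\psi/2)I_K. \tag{A.9}
$$

*Step 2: validation finds such a proposal.* The family $\mathcal S$ depends only on the first block and has $e^{O(n)}$ members. Apply Lemma 3 to the second block, conditionally on the first. There is a constant $C_2$ such that, w.p.a.1, every unit $b$ supported on a member of $\mathcal S$ has $|u_t'b|>C_2$ at no more than $n_2/H$ dates of the second block.

Choose $M$ with $\mathbb E[\|f_t\|^2;\|f_t\|>M]<1/8$, and take $H\ge8M^2$. By ergodicity, w.p.a.1 all unit $z$ satisfy, on the second block,
$$
\frac78\le\frac1{n_2}\sum_t(z'f_t)^2\le\frac14+\frac{M^2}{n_2}\#\{t:|z'f_t|\ge\tfrac12\}+\frac18 .
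$$
So $|z'f_t|\ge1/2$ at no fewer than $4n_2/H$ dates. Also $\sum_t\|f_t\|^2\le2Kn_2$ w.p.a.1, so $\|f_t\|>2\sqrt{KH}$ at no more than $n_2/(2H)$ dates. Since $x_t'b=f_t'\Lambda'b+u_t'b$, these three counts give
$$
\tfrac12\|\Lambda'b\|-C_2\le Q(b)\le2\sqrt{KH}\,\|\Lambda'b\|+C_2 .
$$
The Courant–Fischer formula and the definition of $\widehat S_K$ now yield
$$
2\sqrt{KH}\,\sigma_K(\Lambda_{\widehat S})+C_2\ge Q_K(\widehat S_K)\ge Q_K(S^*)\ge\tfrac12\sigma_K(\Lambda_{S^*})-C_2 .
$$
By (A.9) and $\psi\to\infty$, we conclude that $\sigma_K(\Lambda_{\widehat S})^{-2}=O_P(1/\psi)$.

*Step 3: the forecast.* We have $|\widehat S|\le H^2n$, and $(\widehat S,F,\epsilon)$ is independent of the idiosyncratic errors of the third block. Lemma 4 and Theorem 2, applied to that block, complete part (i).

**Part (ii) of Theorem 4.** We use two standard Gaussian facts (Davidson and Szarek, 2001). An $n\times k$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt k$. A $\sqrt\nu$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\nu)}$.

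We can write $\Phi(S)=\max_V\|V'X_S\|_F^2$, where $V$ ranges over $n\times H$ matrices with orthonormal columns. In particular, $\Phi$ is subadditive. If $T\cap\mathcal I=\emptyset$, then $\Phi(T)^{1/2}$ is a $\sqrt\nu$-Lipschitz function of $(w_{it})$. Hence
$$
\Phi(T)^{1/2}\le\sqrt{H\nu}\big(\sqrt n+\sqrt{|T|}\big)+\sqrt{2\nu(|T|L+2n)}
$$
for all such $T$ simultaneously, except with probability at most
$$
\sum_Te^{-|T|L-2n}\le(1+n/p)^pe^{-2n}\le e^{-n}.
$$
Since $L\to\infty$, there is a constant $C_1$ such that, w.p.a.1, $\|U_{\mathcal I}\|^2\le C_1n$ and, for all such $T$,
$$
\Phi(T)\le2(1+1/H)\nu L|T|+C_1n. \tag{A.10}
$$

Take $T=\widehat S\setminus\mathcal I$. Comparing $\widehat S$ with $\widehat S\cap\mathcal I$ in (3.1) gives $\Phi(T)\ge2(1+2/H)\nu L|T|$. With (A.10), this implies $\Phi(T)\le(H+2)C_1n$. So $\|U_{\widehat S}\|^2\le(H+3)C_1n$ w.p.a.1. This gives (C2) with $\eta=0$ for large $C$, and also $\|UB\|^2=O_P(n)\|B\|^2$.

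It remains to bound $\|B\|$. Let $P_F$ be the projection on the columns of $F$, and take $H\ge K$. Then $\Phi(\mathcal I)\ge\|P_FX_{\mathcal I}\|_F^2$. For $S\subset\mathcal I$, the identity $X_S'X_S=X_S'P_FX_S+U_S'(I_n-P_F)U_S$ gives
$$
\Phi(S)\le\|P_FX_S\|_F^2+HC_1n.
$$
Comparing $\widehat S$ with $\mathcal I$ in (3.1) therefore yields
$$
\|P_FX_{\mathcal I\setminus\widehat S}\|_F^2\le2(1+2/H)\nu Lp_0+O(n)=(1+2/H)R_nn\psi+O(n).
$$
Since $\|P_FU_{\mathcal I}\|_F^2\le KC_1n$ and $F'F/n\xrightarrow{P}I_K$, it follows that
$$
\|\Lambda_{\mathcal I\setminus\widehat S}\|_F^2\le\{(1+2/H)R_n+o_P(1)\}\psi.
$$
Choose $H$ with $(1+2/H)\limsup R_n<1$. Then $\|B\|^2=\sigma_K(\Lambda_{\widehat S})^{-2}=O_P(1/\psi)$. So (C1) holds, and Theorem 2 applies. ∎

## Supplemental Appendix: Additional proofs

Write $U=W\Sigma_u^{1/2}$. We use the standard bound $\operatorname{Var}(\xi'M\xi)=O(\operatorname{tr}M^2)$, valid for symmetric $M$ when $\xi$ has independent standardized coordinates with bounded fourth moments.

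### Proof of Lemma 1

**Part (i).** Bai and Yin (1993) prove the following. If an $N\times k$ matrix $W_1$ has i.i.d. entries from a fixed standardized law with finite fourth moment, and $N/k\to c\in(0,1)$, then the smallest eigenvalue of $W_1W_1'/k$ converges to $(1-\sqrt c)^2$.

At least half of the columns of $W$ share one law. As in LMNS, pad this submatrix with independent rows so that $c=1/16$. Interlacing gives $WW'\succeq(p/4)I_n$ w.p.a.1.

Let $P$ be the projection on the columns of $\Lambda$. Then $X(I_p-P)=U(I_p-P)$, so
$$
XX'\succeq G:=UU'-UPU'.
$$
Since $\mathbb E\operatorname{tr}(UPU')\le nKC_u=o(p)$, we get $G\succeq(c_up/5)I_n$ w.p.a.1.

**Part (ii).** The rows of $U$ are independent and centered, so $\mathbb E\Delta^2$ is diagonal. Each diagonal entry equals
$$
p^{-2}\{(n-1)\operatorname{tr}\Sigma_u^2+\operatorname{Var}(w_t'\Sigma_uw_t)\}=O(n/p).
$$
Condition on $g$ and apply Markov's inequality.

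**Part (iii).** We have $\tau p\,G^{-1}\epsilon=\epsilon-G^{-1}(p\Delta-UPU')\epsilon$. By the previous parts, the last term has norm $O_P(\sqrt{n/p})\|\epsilon\|$. The claim follows from $(XX')^{-1}\preceq G^{-1}$. ∎

### Proof of Lemma 2

Condition on $g\ne0$, and let $U_i$ be the $i$th column of $U$. For $i\notin\mathcal I$, put $\xi_t=g_tu_{it}$ and $V=\mathbb E\|\xi\|^2$. Then $V\le C_un\Gamma$. Since $x_{it}=u_{it}$, Hölder's inequality gives $\|\xi\|^2\le n\Gamma(\kappa_i-1)$.

Let $\xi^*$ be an independent copy of $\xi$. With probability at least $1/2$, both $|\sum_t\xi_t^*|$ and $\|\xi^*\|$ are at most $2\sqrt V$. The coordinates of $\xi-\xi^*$ are independent and symmetric, so Hoeffding's inequality gives
$$
P\Big(\Big|\sum_t(\xi_t-\xi_t^*)\Big|>x\|\xi-\xi^*\|\Big)\le2e^{-x^2/2}.
$$
For $x\ge1$, these two facts imply
$$
P\Big(\Big|\sum_t\xi_t\Big|>x\big(\|\xi\|+4\sqrt V\big)\Big)\le4e^{-x^2/2}.
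$$
Take $x=2\sqrt L$. By Cauchy–Schwarz, $(\|\xi\|+4\sqrt V)^2\le(1+16C_u)n\Gamma\kappa_i$. So the event
$$
E_i=\{(U_i'g)^2>4(1+16C_u)Ln\Gamma\kappa_i\}
$$
has probability at most $4(n/p)^2$. The budget constraint gives
$$
h(U'g)^2\le4(1+16C_u)\Gamma n^2L+\sum_{i\in\mathcal I}(U_i'g)^2+\sum_{i\notin\mathcal I}(U_i'g)^21_{E_i}.
$$
The first sum has mean $O(\Gamma n^2)$. Each $U_i'g$ is a linear form in the entries of $W$, so $\mathbb E(U_i'g)^4=O(n^2\Gamma^2)$. By Cauchy–Schwarz, the second sum also has mean $O(p\cdot n\Gamma\cdot n/p)=O(\Gamma n^2)$. Since $L\to\infty$, both sums are $o_P(\Gamma n^2L)$. ∎

### Proof of Lemma 3

Let $k=(4C_1+3)/\varepsilon$ and $C_2^2=4C_ue^k$. Write $N(b)=\#\{t\le n:|u_t'b|>C_2\}$. For fixed $\vartheta$, independence and Chebyshev's inequality give
$$
\mathbb Ee^{kN(\vartheta)}\le\big(1+e^kC_u\|\vartheta\|^2/C_2^2\big)^n\le e^{n\|\vartheta\|^2/4}.
$$
Let $\pi_{S,b}$ be the normal law on the coordinates in $S$ with mean $b$ and covariance $n^{-1}I$. Then
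$$
\mathbb E\int e^{kN}\,d\pi_{S,0}\le2^{|S|/2}\le e^{C_1n}.
$$
By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ we have $\int e^{kN}d\pi_{S,0}\le e^{(2C_1+1)n}$ for all $S\in\mathcal S$.

Let $b$ be a unit vector supported on $S$. Under $\pi_{S,b}$, the variable $u_t'\vartheta$ is symmetric about $u_t'b$, so $\int N\,d\pi_{S,b}\ge N(b)/2$. The Kullback–Leibler divergence of $\pi_{S,b}$ from $\pi_{S,0}$ is $n/2$. A change of measure and Jensen's inequality give
$$
\frac k2N(b)\le\int kN\,d\pi_{S,b}\le\frac n2+\log\int e^{kN}d\pi_{S,0}\le\frac{(4C_1+3)n}{2}.
$$
Hence $N(b)\le\varepsilon n$. ∎

### Proof of Lemma 4

Condition (C1) holds with $s=1$, by $\|B\|=1/\sigma_K(\Lambda_S)$ and (A.3).

For (C2), take $\widetilde F=F$ and $\widetilde\epsilon=\epsilon$, and condition on $(S,F,\epsilon)$. Let $g$ be $\epsilon$ or a column of $F$. Then $h(U'g)^2=\|g\|^2\xi'M\xi$, where
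$$
\xi=W'g/\|g\|,\qquad M=\Sigma_u^{1/2}\operatorname{Diag}(\mathbf 1_S)\Sigma_u^{1/2}.
$$
The coordinates of $\xi$ are independent and standardized, with bounded fourth moments. So $\xi'M\xi$ has mean at most $C_uC_1n$ and variance $O(n)$. Therefore $h(U'g)^2\le\{C_uC_1+o_P(1)\}\,n\|g\|^2$, which gives (C2). ∎
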